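# The Last Iterate of the Generalized Multiplicative Gradient Method: Convergence Without a Uniform Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized multiplicative gradient method maximizes a logarithmically homogeneous concave function over the unit-trace slice of a symmetric cone of rank $n$. Its known $O(\ln(n)/T)$ guarantee concerns the average of the iterates. We study the iterates themselves, started from the center of the slice. If the inverse of the gradient is concave, the objective gaps of all the iterates sum to at most $\ln n$. Under a further nondegeneracy condition, the iterates converge and the $T$-th gap is $o(1/T)$. Both conditions hold in the four applications for which the method was proposed.

However, no rate holds uniformly over the data. For every $n\ge4$, every $T$ and every schedule of step sizes in $(0,1]$ fixed in advance, there is a quantum state tomography problem on which the $T$-th gap is at least $c\ln n$, where $c>0$ is an absolute constant.

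## 1 Introduction

The multiplicative gradient (MG) method maximizes $F(x)=\sum_j p_j\ln(a_j^\top x)$ over the unit simplex in $\mathbb R^n$ by the rule

$$x_i^{t+1}:=x_i^t\,\nabla_iF(x^t),\qquad i\in[n].\tag{MG}$$

It is the standard algorithm for log-optimal investment [1] and positron emission tomography (PET) [2]. Every step increases $F$, and the iterates converge to a maximizer [3]. From the uniform starting point, the $T$-th iterate has objective gap at most $\ln(n)/T$, whatever the data [4, 5]. Chu and Li [6] recently extended the last-iterate bound to a large class of functions on the simplex, and left the matrix case open.

Lin, Cheng and Li [7] gave a matrix version of (MG) for quantum state tomography (QST). Zhao [8] extended it to all symmetric cones as the generalized multiplicative gradient (GMG) method. Both works obtain the rate $\ln(n)/T$ for the *average* of the iterates. Three questions remain about the sequence that the method produces:

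i) Do the individual iterates approach the optimal value, and do they converge?

ii) Is the method monotone, and does its last iterate satisfy the bound $\ln(n)/T$?

iii) If not, can smaller steps repair it?

We answer the first question positively, under two assumptions that hold in all four applications of [8]. Started from the center, the gaps sum to at most $\ln n$ (Theorem 1). The iterates converge, and the last-iterate gap is $o(1/T)$ on each instance (Theorem 2). To our knowledge, no such result was known for a non-polyhedral cone.

The other two answers are negative (Theorem 3). For QST in dimension $n\ge4$, the worst-case gap of the $T$-th iterate is $\Theta(\ln n)$ for **every** $T$ and every predetermined choice of steps in $(0,1]$. Up to a constant factor, this is the guarantee of the starting point. Averaging, or keeping the best iterate, is therefore necessary for a uniform rate.

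Last-iterate lower bounds for matrix-exponential updates have also been obtained for quantum zero-sum games [9]. Those bounds decay polynomially in $T$, whereas ours does not decay.

### 1.1 A general problem class

Following [8], we consider

$$F^*:=\max\ \{F(x):=f(\mathsf Ax)\ :\ x\in\mathcal C\},\qquad \mathcal C:=\{x\in\mathcal K_1:\operatorname{tr}x=1\}.\tag{P}$$

Here $\mathcal K_1$ is a symmetric cone of rank $n$ with identity $e$, and $\mathcal K_2$ is a regular cone. The linear map $\mathsf A$ sends $\operatorname{int}\mathcal K_1$ into $\operatorname{int}\mathcal K_2$, and its adjoint sends $\operatorname{int}\mathcal K_2^*$ into $\operatorname{int}\mathcal K_1$.

The function $f:\mathcal K_2\to\mathbb R\cup\{-\infty\}$ is concave and upper semicontinuous. On $\operatorname{int}\mathcal K_2$ it is $C^3$, has gradient in $\operatorname{int}\mathcal K_2^*$, and satisfies $f(sy)=f(y)+\ln s$ for $s>0$. Hence $\nabla F(x)\in\operatorname{int}\mathcal K_1$ and $\langle\nabla F(x),x\rangle=1$ for $x\in\operatorname{int}\mathcal K_1$.

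We write $\mathcal X^*$ for the optimal set and $\delta(x):=F^*-F(x)$ for the gap.

### 1.2 Applications

The four applications in [8] are the following.

1. **PET:** $\mathcal K_1=\mathbb R^n_+$ and $f(y)=\sum_jp_j\ln y_j$, where $p>0$ is a probability vector.
2. **$D$-optimal design:** $\mathcal K_1=\mathbb R^n_+$ and $f(Y)=r^{-1}\ln\det Y$ on $r\times r$ matrices.
3. **The semidefinite relaxation of the Boolean quadratic problem:** $\mathcal K_1=\mathbb S^n_+$ and $f(y)=2\ln\sum_j\sqrt{y_j}$.
4. **QST:** $\mathcal K_1$ is the cone of real or complex positive semidefinite matrices, and
$$F(X)=\sum_{j=1}^mp_j\ln\langle A_j,X\rangle,\qquad 0\ne A_j\succeq0,\quad\sum_jA_j\succ0.\tag{QST}$$

## 2 Background

### 2.1 Euclidean Jordan algebras

We use the Euclidean Jordan algebra of $\mathcal K_1$, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$; see [10] and [8, Section 2]. Let $L(x)y:=x\circ y$ and $P(x):=2L(x)^2-L(x^2)$. For elements of the algebra, order and concavity refer to $\mathcal K_1$. For self-adjoint operators, $\preceq$ is the Loewner order.

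Every $P(x)$ maps $\mathcal K_1$ into itself, and $(P(x)y)^{-1}=P(x^{-1})y^{-1}$ for invertible $x,y$. Inversion reverses the order on $\operatorname{int}\mathcal K_1$. By [8, Lemma 5], a $C^2$ curve $\pi$ in $\operatorname{int}\mathcal K_1$ satisfies

$$(\pi^{-1})''=-P(\pi^{-1})\big(\pi''-2P(\pi')\pi^{-1}\big).\tag{1}$$

The Golden–Thompson inequality holds in every Euclidean Jordan algebra [11, Theorem 5.1]:

$$\operatorname{tr}\exp(x+y)\le\langle\exp x,\exp y\rangle.\tag{2}$$

Let $z=\sum_iz_iq_i$ be a spectral decomposition, and let $\Pi_{ij}$ ($i\le j$) be the orthogonal projections onto the Peirce spaces of its frame. Then $L(z)=\sum_{i\le j}\frac{z_i+z_j}2\Pi_{ij}$ and $P(z)=\sum_{i\le j}z_iz_j\Pi_{ij}$. If $z\succ0$, the derivative of $\exp$ at $\ln z$ is [12]

$$\Lambda_z=\sum_{i\le j}m_{ij}\Pi_{ij},\qquad m_{ij}:=\frac{z_i-z_j}{\ln z_i-\ln z_j}\quad(m_{ij}:=z_i\text{ if }z_i=z_j).\tag{3}$$

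In particular, $\Lambda_ze=z$ and $0\preceq\Lambda_z\preceq L(z)$. Finally, for $\Psi\in\mathcal K_1$,

$$\|\Pi_{ij}\Psi\|^2\le2\langle q_i,\Psi\rangle\langle q_j,\Psi\rangle.\tag{4}$$

For $i<j$, this follows by optimizing over $s$ in $\langle\Psi,P(sq_i-s^{-1}q_j)\Psi\rangle\ge0$. For $i=j$ it is immediate.

### 2.2 Relative entropy

For $u\in\mathcal C$ and $x\in\operatorname{ri}\mathcal C$, let $D(u\|x):=\langle u,\ln u\rangle-\langle u,\ln x\rangle$, with $0\ln0=0$. Write $u=\sum_iu_iq_i'$ and $x=\sum_jx_jq_j$. The matrix $(\langle q_i',q_j\rangle)$ is doubly stochastic, so

$$D(u\|x)=\sum_{i,j}\langle q_i',q_j\rangle\Big(u_i\ln\frac{u_i}{x_j}-u_i+x_j\Big)\ge\frac12\sum_{i,j}\langle q_i',q_j\rangle(u_i-x_j)^2=\frac12\|u-x\|^2.\tag{5}$$

## 3 The generalized MG method and its last iterate

### 3.1 The method and the assumptions

Given $x^0\in\operatorname{ri}\mathcal C$ and steps $\alpha_t\in(0,1]$, the method is

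$$x^{t+1}:=Z_t^{-1}\exp\big(\ln x^t+\alpha_t\ln\nabla F(x^t)\big),\tag{GMG}$$

where $Z_t$ normalizes the trace. The method of [7, 8] has $\alpha_t\equiv1$.

**Assumption 1.** The map $x\mapsto\nabla F(x)^{-1}$ is concave on $\operatorname{int}\mathcal K_1$.

**Assumption 2.** For some $x^*\in\mathcal X^*$, the point $y^*:=\mathsf Ax^*$ lies in $\operatorname{int}\mathcal K_2$ and $\nabla^2f(y^*)$ is negative definite.

Since $\ln$ is monotone and concave [8, Lemmas 2 and 5], Assumption 1 implies the gradient log-convexity required in [8]. We do not claim the converse. Section 4 shows that Assumption 1 holds for every family that [8] proves to be gradient log-convex.

### 3.2 A logarithmic growth bound

The analysis in [8] uses $\delta(x)\le\ln\langle x^*,\nabla F(x)\rangle$. We need the stronger bound with the logarithm inside the inner product. For PET, this is the classical inequality behind the convergence of (MG) [2, 3].

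**Proposition 1.** *Under Assumption 1, $\delta(x)\le\langle x^*,\ln\nabla F(x)\rangle$ for all $x\in\operatorname{ri}\mathcal C$ and $x^*\in\mathcal X^*$.*

Since $F$ need not be differentiable at $x^*$, we use an approximation.

**Lemma 1.** *For each $x^*\in\mathcal X^*$ there are $z_\mu\in\operatorname{ri}\mathcal C$ with $z_\mu\to x^*$ and $\nabla F(z_\mu)\preceq(1+o(1))e$ as $\mu\downarrow0$.*

*Proof.* Let $z_\mu$ maximize $F(z)+\mu\ln\det z-\|z-x^*\|^2$ over $\operatorname{ri}\mathcal C$. By concavity, the value at $(1-\mu)x^*+\mu e/n$ is at least $F^*-o(1)$. The value at $z_\mu$ is at most $F^*-\|z_\mu-x^*\|^2$, so $z_\mu\to x^*$.

Stationarity gives $\nabla F(z_\mu)+\mu z_\mu^{-1}-2(z_\mu-x^*)=\nu e$ for a scalar $\nu$. Pairing with $z_\mu$ shows that $\nu\to1$, and the claim follows. □

*Proof of Proposition 1.* Put $g:=\nabla F(x)$. The map $\nabla F(\cdot)^{-1}$ is concave and positively homogeneous, hence superadditive. So for $s>0$,

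$$\nabla F(x+sz_\mu)^{-1}\succeq g^{-1}+s\nabla F(z_\mu)^{-1}.$$

Letting $\mu\downarrow0$ and inverting gives $\nabla F(x+sx^*)\preceq(g^{-1}+se)^{-1}$. Pair this with $x^*$ and integrate over $s\in[0,R]$:

$$F(x+Rx^*)-F(x)\le\langle x^*,\ln(e+Rg)\rangle.$$

By homogeneity and concavity, the left side is at least $\ln(1+R)+\frac R{1+R}\delta(x)$. Subtract $\ln(1+R)$ from both sides and let $R\to\infty$. □

### 3.3 Summability of the gaps

**Theorem 1.** *Under Assumption 1, for every $x^*\in\mathcal X^*$,*

$$\sum_{t\ge0}\alpha_t\delta(x^t)\le D(x^*\|x^0)\le\ln\lambda_{\min}^{-1}(x^0)\qquad\text{and}\qquad\sup_t\delta(x^t)\le D(x^*\|x^0).$$

*Proof.* Let $g_t:=\nabla F(x^t)$. By (2),

$$Z_t\le\langle x^t,g_t^{\alpha_t}\rangle\le\langle x^t,\alpha_tg_t+(1-\alpha_t)e\rangle=1.$$

Proposition 1 then gives

$$D(x^*\|x^t)-D(x^*\|x^{t+1})=\alpha_t\langle x^*,\ln g_t\rangle-\ln Z_t\ge\alpha_t\delta(x^t)+|\ln Z_t|.\tag{6}$$

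Summing proves the first inequality. The second follows from $\langle x^*,\ln x^*\rangle\le0$.

Applying (6) to a unit step from an arbitrary $x\in\operatorname{ri}\mathcal C$ shows that $\delta(x)\le D(x^*\|x)$. Since $D(x^*\|x^t)$ is nonincreasing, the last claim follows. □

**Remark 1.** Take $x^0=e/n$ and unit steps. Then $\delta(x^t)\to0$, and at most $\ln(n)/\epsilon$ iterates have gap above $\epsilon$. The best of the first $T$ iterates has gap at most $\ln(n)/T$. By concavity, so does their average, which recovers the rate of [8] under Assumption 1.

### 3.4 Convergence of the iterates

**Theorem 2.** *Under Assumptions 1 and 2, with $\alpha_t\equiv1$, the sequence $x^t$ converges to a point of $\mathcal X^*$, and $t\,\delta(x^t)\to0$.*

In this subsection, constants in $O(\cdot)$ may depend on the instance and on $x^0$. Put

$$\delta_t:=\delta(x^t),\quad h_t:=\ln g_t,\quad g^*:=\mathsf A^*\nabla f(y^*),\quad h^*:=\ln g^*,\quad Q:=-\mathsf A^*\nabla^2f(y^*)\mathsf A.$$

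**Lemma 2.** *We have $g^*\preceq e$, and for $x\in\mathcal C$,*

$$\langle e-g^*,x\rangle\le\delta(x),\qquad\|\mathsf Ax-y^*\|^2=O(\delta(x)).\tag{7}$$

*Moreover, $\|Q^{1/2}L(\bar x)Q^{1/2}\|\le1$ for every $\bar x\in\mathcal X^*$.*

*Proof.* Optimality gives $\langle g^*,x\rangle\le\langle g^*,x^*\rangle=1$ on $\mathcal C$, so $g^*\preceq e$. Next,

$$\delta(x)=\langle e-g^*,x\rangle+\big[f(y^*)+\langle\nabla f(y^*),\mathsf Ax-y^*\rangle-f(\mathsf Ax)\big].$$

The bracket is a nonnegative convex function of $\mathsf Ax$ with positive definite Hessian at its minimizer $y^*$. Since $\mathcal C$ is bounded, (7) follows. In particular, $\mathsf A\bar x=y^*$.

For a direction $w$, let $\pi(s):=\mathsf A^*\nabla f(y^*+s\mathsf Aw)$. Assumption 1 and (1), extended to $\bar x$ by continuity, give

$$\pi''(0)\succeq2P(Qw)(g^*)^{-1}\succeq2(Qw)^2.$$

Homogeneity gives $\langle\bar x,\pi''(0)\rangle=2\langle w,Qw\rangle$. Hence $\langle Qw,L(\bar x)Qw\rangle\le\langle w,Qw\rangle$, which is the last claim. □

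By Theorem 1 and (7), for large $t$ we have $\|h_t\|=O(1)$ and $\|h_t-h^*\|^2=O(\delta_t)$. Also, $\operatorname{dist}(x^t,\mathcal X^*)\to0$ by compactness. The next result says that the method is eventually almost monotone.

**Proposition 2.** *For large $t$, $\delta_{t+1}\le\delta_t+O\big((\delta_t+t^{-1})(\delta_t+t^{-2})\big)$.*

*Proof.* Write $h:=h_t$. For $s\in[0,1]$, let $x_s\in\mathcal C$ be proportional to $\exp(\ln x^t+sh)$. Then $\dot x_s=\Sigma_sh$, where

$$\Sigma_sw:=\Lambda_{x_s}w-\langle x_s,w\rangle x_s.$$

We have $\Sigma_se=0$ and, by Cauchy–Schwarz, $0\preceq\Sigma_s\preceq\Lambda_{x_s}\preceq L(x_s)$. Put $\Sigma:=\int_0^1\Sigma_s\,ds$, so that $x^{t+1}-x^t=\Sigma h$.

*Step 1: the path is short.* Since $(h^*)^2\preceq O(1)(e-g^*)$, (7) gives

$$\langle x^t,h^2\rangle\le2\langle x^t,(h^*)^2\rangle+2\|h-h^*\|^2=O(\delta_t).$$

Also,

$$\Big|\frac d{ds}\langle x_s,h^2\rangle\Big|\le\langle x_s,h^4\rangle^{1/2}\langle x_s,h^2\rangle^{1/2}=O(\langle x_s,h^2\rangle).$$

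Gronwall's inequality yields $\langle x_s,h^2\rangle=O(\delta_t)$ on $[0,1]$. Hence $\|x_s-x^t\|=O(\sqrt{\delta_t})$, and Lemma 2 gives $\|Q^{1/2}\Sigma Q^{1/2}\|\le1+o(1)$.

*Step 2: the loss in one step.* Let $\Psi:=g_t-e-h$, so that $0\preceq\Psi\preceq O(1)h^2$. By Taylor's theorem and Step 1,

$$\begin{aligned}F(x^{t+1})-F(x^t)&\ge\langle g_t,\Sigma h\rangle-\tfrac{1+o(1)}2\langle\Sigma h,Q\Sigma h\rangle\\&\ge\big(\tfrac12-o(1)\big)\langle h,\Sigma h\rangle+\langle\Psi,\Sigma h\rangle\ \ge\ -\langle\Psi,\Sigma\Psi\rangle.\end{aligned}$$

It remains to bound $\langle\Psi,\Lambda_z\Psi\rangle$ for $z=x_s$.

*Step 3: the spectrum of $z$.* By (6), both $\sum_r\delta_r$ and $\sum_r|\ln Z_r|$ are finite. Thus $\sum_{r<t}\|h_r-h^*\|=O(\sqrt t)$, and $\|\ln z-th^*\|=O(\sqrt t)$. With $\epsilon:=\delta_t+t^{-1}$, it follows that $\|h-t^{-1}\ln z\|^2=O(\epsilon)$.

Write $z=\sum_iz_iq_i$ with $z_1\ge\dots\ge z_n$. Put $l_i:=-\ln z_i=O(t)$ and $\Psi_i:=\langle q_i,\Psi\rangle$. Then

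$$\Psi_i=O(\epsilon+l_i^2/t^2),\qquad\sum_iz_i\Psi_i=O(\delta_t).$$

Let $i\le j$. In (3) we always have $m_{ij}\le z_i$. If $l_j\le2l_i$, then $m_{ij}l_j^2\le4z_il_i^2$. Otherwise $m_{ij}l_j^2\le2z_il_j=O(tz_i)$. In both cases $m_{ij}\Psi_j=O(z_i(\epsilon+l_i^2/t^2))$. By (4) and the boundedness of $z_il_i^2$ and $z_il_i^4$,

$$\langle\Psi,\Lambda_z\Psi\rangle\le2\sum_{i\le j}m_{ij}\Psi_i\Psi_j=O\Big(\epsilon\delta_t+t^{-2}\sum_iz_il_i^2\Psi_i\Big)=O\big(\epsilon(\delta_t+t^{-2})\big).\qquad\square$$

*Proof of Theorem 2.* The sequence $u_t:=\delta_t+t^{-2}$ is summable. By Proposition 2, $u_{t+1}\le(1+O(\delta_t+t^{-1}))u_t$. Hence $u_T=O(u_t)$ uniformly for $T/2\le t\le T$, and

$$Tu_T=O\Big(\sum_{t\ge T/2}u_t\Big)\to0.$$

For large $r$ and $t$, Taylor's theorem and (7) give

$$\langle x^t,h_r\rangle\le\langle g_r,x^t-x^r\rangle\le F(x^t)-F(x^r)+O(\|\mathsf Ax^t-\mathsf Ax^r\|^2)\le O(\delta_r+\delta_t).$$

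Therefore, for large $s$ and all $t>s$,

$$D(x^t\|x^s)=\sum_{r=s}^{t-1}\big(\langle x^t,h_r\rangle-\ln Z_r\big)\le O\Big(t\delta_t+\sum_{r\ge s}(\delta_r+|\ln Z_r|)\Big).$$

By (5), $(x^t)$ is a Cauchy sequence. Its limit lies in $\mathcal X^*$. □

### 3.5 The worst case of the last iterate

Theorem 2 cannot be made uniform in the data, even with a slower rate.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $T\ge1$ and $\alpha_0,\dots,\alpha_{T-1}\in(0,1]$ be given. Then there is an instance of (QST), with at most $n$ real $n\times n$ matrices $A_j$, on which (GMG) started at $I/n$ satisfies*

$$\delta(X^T)\ge c\ln n.$$

By Theorem 1 and Section 4, $\delta(X^T)\le\ln n$ on every instance, so the order is sharp. With unit steps and $T>1/c$, Remark 1 shows that an earlier iterate is better than $X^T$. Thus (GMG) is not monotone.

The main case is $n=4$. Its proof is deferred to Section 5.

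**Proposition 3.** *There is an absolute constant $c_0>0$ such that, for every $T$ and all steps as above, some real $4\times4$ instance of (QST) with $m\le3$ has $\delta(X^T)\ge c_0$ when $X^0=I/4$.*

*Proof of Theorem 3.* Let $k:=\lfloor\log_4n\rfloor$. From the instance of Proposition 3, form the matrices $A_{j_1}\otimes\dots\otimes A_{j_k}$ with weights $p_{j_1}\cdots p_{j_k}$. At $X^{\otimes k}$, the new objective equals $kF(X)$ and its gradient equals $\nabla F(X)^{\otimes k}$. So the new iterates are $(X^t)^{\otimes k}$, and the gap at time $T$ is at least $kc_0$.

If $n>4^k$, replace each new matrix $A$ by $A\oplus\rho I$ with $\rho>0$. This does not decrease the optimal value. By induction on $t\ge1$, the iterates converge to $(X^t)^{\otimes k}\oplus0$ as $\rho\downarrow0$, because the second block of the gradient is $O(\rho)$. For small $\rho$ the gap is at least $kc_0/2\ge c_0\ln(n)/(4\ln4)$. □

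**Remark 2.** Rank-one matrices, as in the formulation of QST in [8], give the same gaps in dimension $n^2$. Choose $w_j\in\mathbb R^n\otimes\mathbb R^n$ such that $w_jw_j^\top$ has partial trace $A_j$. Split the weight $p_j$ evenly among the vectors $(I\otimes U)w_j$, where $U$ ranges over the signed permutation matrices. At $X\otimes I/n$, the objective is $F(X)-\ln n$ and the gradient is $\nabla F(X)\otimes I$. So the iterates are $X^t\otimes I/n$.

**Remark 3.** Our constant $c$ is small and has not been optimized. We leave open whether a uniform last-iterate rate holds for matrices of order $2$ or $3$, or for products of second-order cones.

## 4 Problem instances satisfying Assumptions 1 and 2

The following lemma is a form of Kadison's inequality [13]. For matrices, the resulting concavity is due to Ando [14]. An equivalent inequality is proved for representable algebras in [8, Proposition 4]. The proof below works in every Euclidean Jordan algebra.

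**Lemma 3.** *Let $v_1,\dots,v_m\in\mathcal K_1$ satisfy $\sum_jv_j\succ0$. Then $H(y):=(\sum_jv_j/y_j)^{-1}$ is monotone and concave on $\mathbb R^m_{++}$.*

*Proof.* Monotonicity holds because inversion reverses the order. Along a line through $y$, we have $H^{-1}=\pi(s)=\sum_jw_j/(1+s\mu_j)$, where $w_j=v_j/y_j$ and the $\mu_j$ are real. After applying $P(\pi(0)^{-1/2})$, we may assume $\sum_jw_j=e$.

Put $b:=\sum_j\mu_jw_j$. Since $P(\mu e-b)=\mu^2I-2\mu L(b)+P(b)$,

$$\tfrac12\pi''(0)-P(\pi'(0))e=\sum_j\mu_j^2w_j-b^2=\sum_jP(\mu_je-b)w_j\succeq0.$$

Now apply (1). □

**Proposition 4.** *Assumption 1 holds in each of the following cases.*

*i) $\mathcal K_1=\mathbb R^n_+$, and each $\ln\nabla_iF$ is convex on $\mathbb R^n_{++}$.*

*ii) $\mathcal K_1$ is any symmetric cone, $\mathcal K_2=\mathbb R^m_+$, and each $\ln\nabla_jf$ is convex on $\mathbb R^m_{++}$.*

*iii) Both cones are symmetric, and $f=r^{-1}\ln\det$, where $r$ is the rank of $\mathcal K_2$.*

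*Proof.* A positive, log-concave, positively homogeneous function $\varphi$ is concave. Indeed, quasiconcavity at $x/\varphi(x)$ and $y/\varphi(y)$ gives $\varphi(x+y)\ge\varphi(x)+\varphi(y)$. Taking $\varphi=1/\nabla_iF$ proves i).

In ii), the functions $\varphi_j:=1/\nabla_jf$ are concave for the same reason. With $v_j$ the image under $\mathsf A^*$ of the $j$-th unit vector, $\nabla F(x)^{-1}=H(\varphi_1(\mathsf Ax),\dots,\varphi_m(\mathsf Ax))$. This is concave by Lemma 3.

In iii), let $P(y^{-1/2})w=\sum_j\mu_jq_j$ be a spectral decomposition. Then

$$\mathsf A^*(y+sw)^{-1}=\sum_j\frac{\mathsf A^*P(y^{-1/2})q_j}{1+s\mu_j},$$

so Lemma 3 applies along every line. □

Case i) covers the families of [8, Propositions 5 and 6], including PET and $D$-optimal design. Case ii) covers those of [8, Proposition 7], including QST and the Boolean relaxation, and it does not need $\mathcal K_1$ to be representable. For $f(y)=q^{-1}\ln\sum_jy_j^q$ with $0<q<1$, note that $\ln\nabla_jf=(q-1)\ln y_j-qf$ is convex.

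Assumption 2 holds in all four applications, in each of which $\nabla^2f$ is negative definite on $\operatorname{int}\mathcal K_2$. In three of them, $f=-\infty$ on the boundary of $\mathcal K_2$. In the Boolean relaxation, a point with $(\mathsf Ax)_j=0$ is not optimal, because the derivative toward $e/n$ is $+\infty$.

## 5 Proof of Proposition 3

The idea is as follows. A $3\times3$ block of the iterate becomes exponentially close to rank one. The fourth coordinate acts as a clock and slowly turns the leading eigenvector of the block toward a hyperplane $a^\perp$. An outcome $aa^\top$ of weight $\Theta(1/T)$ should keep the eigenvector away from this hyperplane. It fails to do so because the two small eigenvalues have decayed at different rates. We tune the instance so that the eigenvector lies in $a^\perp$ exactly at time $T$.

Put $S_t:=\sum_{r<t}\alpha_r$, $S:=S_T$ and $\tau_t:=S_t/S$. In this section, $O(\cdot)$ hides only absolute constants. We fix a sufficiently small absolute constant $\eta>0$, and then assume $S\ge S_{\min}$ for a sufficiently large $S_{\min}=S_{\min}(\eta)$.

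If $S<S_{\min}$, the single matrix $A_1=\operatorname{diag}(1,\frac12,\frac12,\frac12)$ suffices. It gives $X^T\propto A_1^S$, and so $\delta(X^T)\ge\frac382^{-S_{\min}}$.

### 5.1 The instance

Index the coordinates by $0,1,2,3$, and let $E_{ij}$ be the matrix units. For a parameter $\xi\in[1,2]$, set

$$\sigma:=S^{-1/2},\qquad\varepsilon:=\eta\sigma,\qquad p:=\eta^2\varepsilon^2=\eta^4/S,\qquad a:=(0,1,1,0)^\top,$$

$$\bar A:=\operatorname{diag}\big(1,\tfrac12,\tfrac14,\exp(1/S)\big),\qquad B:=E_{01}+E_{10}+\sigma(\xi E_{00}-E_{33}).$$

The matrices $\bar A\pm\sqrt\eta B$ are positive definite. Give each of them weight $(1-p)/2$, and give $aa^\top$ weight $p$.

Let $\ell:=\langle\bar A,X\rangle$ and $d:=\langle B,X\rangle$. The gradient is a positive multiple of $\bar A+\omega B+\hat\beta aa^\top$, where

$$\omega=-\frac{\eta d}\ell,\qquad\hat\beta=\frac p{1-p}\cdot\frac{\ell^2-\eta d^2}{\ell\,a^\top Xa}\le\frac{2p\ell}{a^\top Xa}.\tag{8}$$

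Both $\omega$ and $\hat\beta$ are unchanged when $X$ is rescaled, and scalar factors in the gradient do not affect (GMG).

Put $u:=(1,0)^\top$, $v:=(1,1)^\top$ and $\bar V:=\operatorname{diag}(\frac12,\frac14)$. Then $X^t$ is proportional to $\exp(M_t)\oplus\exp(\zeta_t)$, where $M_0=0$, $\zeta_0=0$ and

$$\begin{gathered}M_{t+1}=M_t+\alpha_t\ln G_t,\qquad\zeta_{t+1}=\zeta_t+\alpha_t\ln\big(\exp(1/S)-\sigma\omega_t\big),\\G_t:=\begin{pmatrix}1+\sigma\xi\omega_t&\omega_tu^\top\\\omega_tu&V_t\end{pmatrix},\qquad V_t:=\bar V+\beta_tvv^\top.\end{gathered}\tag{9}$$

Here $\beta_t=\hat\beta_t$, and $\ell_t,\omega_t,\hat\beta_t$ are evaluated at $\exp(M_t)\oplus\exp(\zeta_t)$.

We first analyze a **capped** recursion, in which (9) uses

$$\beta_t:=\min\{\hat\beta_t,\ \eta(1-\tau_t)^{-2}\},\qquad0\le t<T.\tag{10}$$

It is well defined because $\omega=O(\eta)$, and it is continuous in $\xi$. We will choose $\xi$ so that the cap is never active.

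### 5.2 Two estimates for the matrix logarithm

Let $\bar W:=-\ln\bar V=(\ln2)\operatorname{diag}(1,2)$, and let

$$\chi(\lambda):=\frac{\ln\lambda}{\lambda-1}=\int_0^\infty\frac{dr}{(1+r)(\lambda+r)}\le\lambda^{-1/2}.$$

**Lemma 4.** *Let $V=\bar V+\beta vv^\top$ with $\beta\ge0$. Then:*

*i) $\|\chi(V)\|\le2$ and $\beta\|\chi(V)v\|^2\le1$;*

*ii) $\|\ln V+\bar W\|$ and $\|\chi(V)-\chi(\bar V)\|$ are $O(\ln(1+6\beta))$;*

*iii) $v^\top\bar W^{-1}\chi(V)u\ge\frac14$.*

*Proof.* Part i) follows from $\chi(V)^2\preceq V^{-1}$, $V\succeq I/4$ and $V\succeq\beta vv^\top$.

For ii), use $\bar V\preceq V\preceq(1+6\beta)\bar V$ and the monotonicity of $\ln$. The integral formula gives $\|\chi(V)-\chi(\bar V)\|=O(\min\{1,\beta\})$.

For iii), put $r_1:=r+\frac12$ and $r_2:=r+\frac14$. Direct inversion gives

$$\big(1,\tfrac12\big)(V+rI)^{-1}u=\frac{r_2+\beta/2}{r_1r_2+\beta(r_1+r_2)}\ge\frac1{4(1+r)}.$$

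Integrate against $dr/(1+r)$, and use $\bar W^{-1}v=(1,\frac12)^\top/\ln2$. □

Part iii) is the key fact. Its lower bound is independent of $\beta$, which would fail if $\bar W$ were a multiple of the identity.

**Lemma 5.** *If $|\omega_t|\le3\varepsilon$, then, uniformly in $\beta_t\ge0$,*

$$\ln G_t=\begin{pmatrix}0&\omega_tu^\top\chi(V_t)\\\omega_t\chi(V_t)u&\ln V_t\end{pmatrix}+O(\varepsilon\sigma).$$

*Proof.* Expand $\ln$ at $J:=1\oplus V_t\succeq I/4$, using $D\ln(J)[E]=\int_0^\infty(J+rI)^{-1}E(J+rI)^{-1}dr$. The second-order remainder is $O(\|G_t-J\|^2)=O(\varepsilon^2)$, with a constant that depends only on the lower bound on $J$. The entry $\sigma\xi\omega_t$ contributes $O(\varepsilon\sigma)$. □

### 5.3 The capped trajectory

Define

$$w(\tau):=\frac{\exp\tau-\xi}{1+\exp\tau},\qquad\bar w(\tau):=\int_0^1w(r\tau)\,dr.$$

On $[0,1]$ we have $\frac13\le w'\le1$, and hence $\frac16\le\bar w'\le1$.

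**Lemma 6.** *For $1\le t\le T$, write $M_t=\begin{pmatrix}m_t&b_t^\top\\b_t&-W_t\end{pmatrix}$. Its largest eigenvalue $\lambda_t$ is simple and is $O(\eta)$. The other two lie in $[-2S_t,-S_t/2]$. The leading eigenvector has the form $\psi_t=(1,\theta_t)$ with $\|\theta_t\|=O(\varepsilon)$, and*

$$\lambda_tI+W_t=S_t\big(\bar W+O(\sqrt\eta)\big).\tag{11}$$

*For $0\le t\le T$, we have $\ell_t=O(1)$, $|\omega_t|\le3\varepsilon$ and*

$$\omega_t=\varepsilon\big(w(\tau_t)+O(\eta+\exp(-S_t/2))\big).\tag{12}$$

*Finally, if $S_t\ge1/\eta$, then*

$$\theta_t=2\varepsilon\bar w(\tau_t)u+O(\sqrt\eta\,\varepsilon).\tag{13}$$

*Proof.* The cap (10) is increasing in $\tau_t$. Therefore

$$\sum_{r<t}\alpha_r\ln(1+6\beta_r)\le S_t\int_0^1\ln\Big(1+\frac{6\eta}{(1-\tau)^2}\Big)d\tau\le\pi\sqrt{6\eta}\,S_t.$$

We use induction on $t$. At $t=0$, (8) gives $|\omega_0|\le2\varepsilon$. Suppose $|\omega_r|\le3\varepsilon$ for all $r<t$, and put $\bar\omega_t:=S_t^{-1}\sum_{r<t}\alpha_r\omega_r$. Lemmas 4 and 5 give

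$$\begin{aligned}m_t&=O(\varepsilon\sigma S_t),&W_t&=S_t\big(\bar W+O(\sqrt\eta)\big),\\b_t&=S_t\big(\bar\omega_t\chi(\bar V)u+O(\sqrt\eta\,\varepsilon)\big),&\zeta_t&=\tau_t+O(\eta).\end{aligned}$$

So $M_t/S_t$ is within $O(\sqrt\eta)$ of $0\oplus(-\bar W)$. This gives the simplicity of $\lambda_t$, the location of the other eigenvalues, and (11). The eigenvector equations are

$$(\lambda_tI+W_t)\theta_t=b_t,\qquad\lambda_t=m_t+b_t^\top\theta_t.\tag{14}$$

Since $\bar W^{-1}\chi(\bar V)u=2u$, they yield $\theta_t=2\bar\omega_tu+O(\sqrt\eta\,\varepsilon)$ and $\lambda_t=O(\varepsilon\sigma S)=O(\eta)$.

Now write

$$Y:=\exp M_t=\exp(\lambda_t)\frac{\psi_t\psi_t^\top}{\|\psi_t\|^2}+Y',\qquad0\preceq Y'\preceq\exp(-S_t/2)I.\tag{15}$$

Because $Y'\psi_t=0$, the first column of $Y'$ has norm at most $\|\theta_t\|$. Hence

$$Y_{00}=1+O(\eta),\qquad Y_{01}=O(\varepsilon),\qquad\ell_t=1+\exp\tau_t+O(\eta+\exp(-S_t/2)).$$

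Also $\ell_t\ge Y_{00}+\exp\zeta_t\ge1$. By (8),

$$\omega_t=\frac{\varepsilon(\exp\zeta_t-\xi Y_{00})-2\eta Y_{01}}{\ell_t}.$$

This proves (12). It also gives $|\omega_t|\le2\varepsilon+O(\eta\varepsilon)\le3\varepsilon$, which closes the induction.

Finally, $\sum_r\alpha_r\exp(-S_r/2)=O(1)$ and $\tau_{r+1}-\tau_r\le1/S$. Averaging (12) therefore gives $\bar\omega_t=\varepsilon(\bar w(\tau_t)+O(\eta+1/S_t))$, and (13) follows. □

Let $\Delta_t:=v^\top\theta_t$ be the overlap of the leading eigenvector with $a$. By (8) and (15),

$$\beta_t\Delta_t^2\le\hat\beta_t\Delta_t^2=O(p)=O(\eta^2\varepsilon^2).\tag{16}$$

### 5.4 Choosing $\xi$ and removing the cap

We have $\bar w(1)=(1+\xi)\ln\frac{1+\exp(1)}2-\xi$. This exceeds $0.2$ at $\xi=1$ and is below $-0.1$ at $\xi=2$. By (13) and continuity, there is $\xi\in[1,2]$ with

$$\Delta_T=0.$$

Fix this $\xi$. Then $\bar w(1)=O(\sqrt\eta)$.

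**Lemma 7.** *If $S_t\ge1/\eta$, then $\Delta_t\le-\varepsilon(1-\tau_t)/30$.*

*Proof.* By (13) and $\bar w'\ge\frac16$,

$$\Delta_t\le-\varepsilon(1-\tau_t)/3+O(\sqrt\eta\,\varepsilon).$$

This proves the claim when $1-\tau_t\ge\eta^{1/4}$.

Now suppose $t<T$ and $1-\tau_t<\eta^{1/4}$. Then $\|\theta_t\|=O(\eta^{1/4}\varepsilon)$ by (13). Since $w(1)=\bar w(1)+\bar w'(1)$, (12) gives $\omega_t\ge\varepsilon/7$. We also have

$$(\ln V_t)\theta_t=\chi(V_t)(V_t-I)\theta_t=\chi(V_t)(\bar V-I)\theta_t+\beta_t\Delta_t\chi(V_t)v.$$

By Lemma 4 i) and (16), the last term has norm at most $\sqrt{\beta_t}|\Delta_t|=O(\eta\varepsilon)$. So $(\ln V_t)\theta_t=O(\eta^{1/4}\varepsilon)$, and Lemma 5 gives

$$(\ln G_t)\psi_t=\big(0,\ \omega_t\chi(V_t)u\big)+O(\eta^{1/4}\varepsilon).$$

In particular,

$$\lambda_{t+1}-\lambda_t=\alpha_t\frac{\psi_{t+1}^\top(\ln G_t)\psi_t}{\psi_{t+1}^\top\psi_t}=O(\alpha_t\varepsilon).$$

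Subtract the first equation of (14) at time $t$ from the same equation at time $t+1$:

$$\begin{aligned}(\lambda_{t+1}I+W_{t+1})(\theta_{t+1}-\theta_t)&=(b_{t+1}-b_t)-(W_{t+1}-W_t)\theta_t-(\lambda_{t+1}-\lambda_t)\theta_t\\&=\alpha_t\big(\omega_t\chi(V_t)u+O(\eta^{1/4}\varepsilon)\big).\end{aligned}$$

By (11) and Lemma 4 iii),

$$\Delta_{t+1}-\Delta_t=\frac{\alpha_t}{S_{t+1}}\big(\omega_tv^\top\bar W^{-1}\chi(V_t)u+O(\eta^{1/4}\varepsilon)\big)\ge\frac{\alpha_t\varepsilon}{30S}.$$

Sum this inequality from $t$ to $T-1$ and use $\Delta_T=0$. □

We can now remove the cap. If $S_t\ge1/\eta$ and $t<T$, Lemma 7 and (16) give

$$\hat\beta_t=O(\eta^2)(1-\tau_t)^{-2}\le\eta(1-\tau_t)^{-2}.$$

If $S_t<1/\eta$, then $\exp M_t\succeq\exp(-2/\eta)I$. In this case (8) gives $\hat\beta_t=O(p\exp(2/\eta))\le\eta$ for $S\ge S_{\min}$. So the cap is never active, and the capped trajectory is the trajectory of (GMG).

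### 5.5 The gap at time $T$

Since $\Delta_T=0$ and $\exp\zeta_T\ge1$, (15) gives $a^\top X^Ta\le2\exp(-S/2)$. Also $\langle\bar A,X^T\rangle\le\exp(1/S)$. By concavity of the logarithm,

$$F(X^T)\le\frac1S+p\ln2-\frac{pS}2=\frac1S+p\ln2-\frac{\eta^4}2.$$

On the other hand, the feasible point $(1-p)E_{33}+\frac p2aa^\top$ shows that

$$F^*\ge(1-p)\Big(\ln(1-p)+\tfrac12\ln(1-\eta/S)\Big)+p\ln(2p).$$

The right side tends to $0$ as $S\to\infty$. For large $S_{\min}$ we obtain $\delta(X^T)\ge\eta^4/4$. This proves Proposition 3 with $c_0:=\min\{\eta^4/4,\ \frac382^{-S_{\min}}\}$. □
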